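\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_{*}}
\newcommand{\Xs}{X_\star}
\newcommand{\fs}{f_\star}

\title{Broximal Gradient Descent with a Constant Radius:\\ Energy, Period Two, and Sharp Error Floors}
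\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Broximal Gradient Descent minimizes a linear model over the part of a closed convex set that lies in a norm ball. For a constant radius $r$, the known general-norm analysis charges a model error $Lr^2/2$ at every step and bounds the limiting objective gap by $LrD/2$, where $D$ bounds the distance to the solutions. We ask whether these errors really accumulate. On quadratics they do not. The objective minus half the model decrease is nonincreasing in every norm and on every feasible set, and this forces the run toward cycles of period two. For convex objectives with a Lipschitz Hessian, the worst-case limiting gap is $o(r)$ if and only if the norm is smooth. On quadratics it is then asymptotic to $Lr^2$, whatever the conditioning. Beyond quadratics it is $O(r^{3/2})$ in $2$-uniformly smooth norms and $O(r^2)$ if the norm is also $2$-uniformly convex, and both orders are attained. In these norms, under a level-set distance bound, the constant radius $aK^{-2/3}$ gives a last-iterate rate of $O(1/K)$ in place of the known $O(K^{-1/3})$.
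\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(\E,\norm\cdot)$ be a real normed space of finite dimension at least two, and consider
\[
\min_{x\in C}f(x)
\]
with $C\subseteq\E$ closed and convex and $f$ differentiable. This paper concerns the long-run behavior of the following method, whose general-norm theory was developed by Richt\'arik and Qian~\cite{RQ}.

\begin{algo}[BroxGD]
Starting from $x_0\in C$, with radii $r_k>0$, choose
\begin{equation}\label{eq:update}
x_{k+1}\in\argmin_{u\in C:\ \norm{u-x_k}\le r_k}\ip{\nabla f(x_k)}{u-x_k}\qquad(k\ge0).
\end{equation}
\end{algo}

We call any minimizer in \eqref{eq:update} an \emph{output} at $x_k$, and write $\fs:=\inf_Cf$ and $\Delta_k:=f(x_k)-\fs$. Unconstrained special cases include sign descent, Gauss--Southwell steps of fixed length, and spectral descent.

\paragraph{The question.} With a constant radius $r_k\equiv r$, the gaps $\Delta_k$ generally do not tend to zero. Fix $L,D>0$ and $M\in[0,\infty]$, and define the \emph{error floor} of the norm by
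\begin{equation}\label{eq:floor}
\Fl(r):=\sup\ \limsup_{k\to\infty}\Delta_k .
\end{equation}
The supremum runs over all sets $C$ of diameter at most $D$, all convex $f$ with a quadratic upper model of constant $L$ and an $M$-Lipschitz Hessian, and all runs with radius $r$. Thus $M=0$ means quadratics, and $M=\infty$ means that nothing is assumed about the Hessian. The recurrence $\Delta_{k+1}\le(1-r/D)\Delta_k+Lr^2/2$ of \cite[Corollary~2.6 and Lemma~3.6]{RQ} gives
\begin{equation}\label{eq:known}
\Fl(r)\le \tfrac12LrD\qquad(0<r\le D).
\end{equation}
This is the model error $Lr^2/2$ added up over $D/r$ steps. In the Euclidean norm, Fej\'er monotonicity shows that the best iterate pays the error only once \cite[Theorem~3.2]{RGL}. In other norms Fej\'er monotonicity fails, even for planar quadratics \cite[Section~2]{RQ}. Do the errors then really accumulate, and what does a run with a constant radius eventually do?

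Our answer comes from looking at two steps together. The ball is symmetric, so the oracle at $x_k$ may always return to $x_{k-1}$. The amount by which it beats this option turns out to be twice the loss of an energy, exactly for quadratics and up to a cubic error otherwise. When that amount is small and the norm is smooth, the two steps together certify a small gap.

\paragraph{Contributions.} Table~\ref{tab:glance} collects the floors.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{An energy in every norm.} For a quadratic $f$, convex or not, $f(x_k)-\frac12d_k$ is nonincreasing, where $d_k$ is the decrease of the linear model. For any nonincreasing radii, the error $Lr_k^2/2$ is paid once, and only the terms $Mr_k^3/12$ accumulate (Theorem~\ref{thm:energy}).
\item \emph{Period two.} On a quadratic that is bounded below on $C$, every cluster point of $(x_{k-1},x_k)$ is a two-cycle. Without constraints, a run that misses the minimizers has $x_{k+2}-x_k\to0$ in a strictly convex norm. In a polyhedral norm, with a suitable tie rule, it becomes exactly two-periodic (Theorem~\ref{thm:period}).
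\item \emph{Sharp floors.} For every finite $M$, the order of \eqref{eq:known} can be improved if and only if the norm is smooth. We prove floors of order $r$, $r^{3/2}$, and $r^2$ for three classes of norms, each with a matching example (Theorem~\ref{thm:class}).
\item \emph{Last-iterate rates.} In norms of power type, the bounds hold at finite times, allow unbounded $C$, and involve the dimension only through the stated constants (Theorem~\ref{thm:rate}). In a $2$-uniformly smooth norm, every constant radius $aK^{-\beta}$ with $2/3\le\beta<1$ gives $\Delta_K=O(1/K)$ under a level-set distance bound (Corollary~\ref{cor:horizon}).
\end{enumerate}

\begin{table}[t]
\caption{The floor \eqref{eq:floor} as $r\downarrow0$. In every row, the earlier general-norm bound is $LrD/2$ \cite{RQ}. Hidden constants depend only on the norm. ``Round'' means $2$-uniformly smooth and $2$-uniformly convex.}\label{tab:glance}
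\centering\small
\begin{tabular}{@{}>{\raggedright}p{.28\textwidth}l>{\raggedright}p{.37\textwidth}l@{}}
\toprule
Norm & Hessian & Floor & Result\\\midrule
not smooth & any $M$ & $\Theta(LrD)$ & Prop.~\ref{prop:corner}\\\midrule
smooth & $M=0$ & $(1-o(1))Lr^2$ & Thm.~\ref{thm:quad}, Prop.~\ref{prop:const}\\\midrule
smooth & $M<\infty$ & $o(r)$ for fixed $L,M,D$ & Thm.~\ref{thm:smooth}\\\midrule
$2$-uniformly smooth & $M<\infty$ & $O(Lr^2+\sqrt{LM}\,Dr^{3/2})$, attained by a norm on $\R^6$ & Thm.~\ref{thm:rate}, Prop.~\ref{prop:six}\\\midrule
round & $M<\infty$ & $O(Lr^2+MDr^2)$, attained if non-Euclidean and $\dim\E\ge3$ & Thm.~\ref{thm:rate}, Prop.~\ref{prop:three}\\\midrule
strictly convex, non-Euclidean, $\dim\E\ge3$ & $M=\infty$ & $\Theta(LrD)$ & Prop.~\ref{prop:three}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.} The update \eqref{eq:update} goes back to Ferris and Zavriev~\cite{FZ}. Kovalev~\cite{Kov} obtains the floor $\frac32LrD$ for star-convex objectives on bounded domains. Richt\'arik and Qian~\cite{RQ} obtain \eqref{eq:known} under a level-set distance bound, and they point out that their counterexamples to Fej\'er monotonicity leave room for another Lyapunov function. We use their setting and their form of the optimality conditions of the oracle. The Euclidean best-iterate bound is due to Richt\'arik, Gruntkowska, and Li~\cite{RGL}. For Euclidean normalized gradient descent with a constant step, Takezawa and Gorbunov~\cite{TG} bound the last iterate with a logarithmic overhead. Floors of order $r^2$ that depend on a Polyak--{\L}ojasiewicz modulus or a smallest positive eigenvalue are known \cite{FGM,GMB}. Ours depend on no such quantity.

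For normalized steps on quadratics, period two is known in special geometries. Arora, Li, and Panigrahi~\cite{ALP} treat the unconstrained Euclidean case through the eigenbasis, and they also identify the limiting direction. Gonon, Mu\c{s}at, and Boumal~\cite{GMB} treat spectral descent on the squared Frobenius norm, where the singular values decouple. Islamov et~al.~\cite{ICCG} observe edge-of-stability behavior of normalized non-Euclidean methods experimentally.

The idea of deriving period two from a symmetric bilinear function of two consecutive states comes from threshold networks: see Goles and Olivos~\cite{GO}, Goles-Chacc, Fogelman-Souli\'e, and Pellegrin~\cite{GFP}, and the extension to cyclically monotone maps by Poljak and Turz\'ik~\cite{PT}. Our energy carries their idea over to \eqref{eq:update}. Two of our lower bounds keep the steps inside a subspace that misses a descent direction, as do the nonsmooth examples of \cite{Kar} and \cite[Proposition~2.9]{RQ}.

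\paragraph{Organization.} Section~\ref{sec:two} contains the energy and the certificate. Section~\ref{sec:quad} applies them to quadratics, and Section~\ref{sec:hess} to convex objectives with a Lipschitz Hessian. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} states what remains open.

\section{Two steps: an energy and a certificate}\label{sec:two}

\begin{assumption}[geometry and upper model]\label{as:basic}
The set $C$ is nonempty, closed, and convex, $f$ is differentiable on an open convex set containing $C$, and for some $L>0$,
\begin{equation}\label{eq:upper}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\norm{y-x}^2\qquad(x,y\in C).
\end{equation}
\end{assumption}

We write $\dnorm\cdot$ for the dual norm, $B(x,r)$ for the closed ball, and
\[
g_k:=\nabla f(x_k),\qquad h_k:=x_{k+1}-x_k,\qquad d_k:=-\ip{g_k}{h_k}\ge0 .
\]
Outputs may be selected arbitrarily unless we say otherwise. Applying \eqref{eq:upper} to $(x_k,x_{k+1})$, and then adding the same inequality for $(x_{k+1},x_k)$, gives
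\begin{equation}\label{eq:onestep}
f(x_{k+1})\le f(x_k)-d_k+\frac L2r_k^2,\qquad \ip{g_{k+1}}{h_k}\le Lr_k^2-d_k .
\end{equation}

\begin{assumption}[Lipschitz Hessian]\label{as:hess}
The function $f$ is twice continuously differentiable near $C$, and for some finite $M\ge0$,
\[
\dnorm{(\nabla^2f(x)-\nabla^2f(y))h}\le M\norm{x-y}\,\norm h\qquad(x,y\in C,\ h\in\E).
\]
\end{assumption}

This assumption is used only to control the error of the trapezoid rule,
\[
\tau(x,y):=f(y)-f(x)-\tfrac12\ip{\nabla f(x)+\nabla f(y)}{y-x},\qquad \tau_k:=\tau(x_k,x_{k+1}).
\]
The error vanishes for quadratics. It is also antisymmetric, so it nearly cancels over a step and an approximate reversal.

\begin{lemma}[trapezoid error]\label{lem:trap}
Under Assumptions~\ref{as:basic} and~\ref{as:hess}, $|\tau_k|\le Mr_k^3/12$. If $r_k\equiv r$, then also
\begin{equation}\label{eq:cancel}
|\tau_{k-1}+\tau_k|\le\frac{Mr^2}4\norm{x_{k+1}-x_{k-1}}\qquad(k\ge1).
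\end{equation}
\end{lemma}
\begin{proof}
For $\phi(t):=f(x_k+th_k)$, integration by parts gives
\[
\tau_k=\int_0^1\bigl(\tfrac12-t\bigr)\bigl(\phi''(t)-\phi''(\tfrac12)\bigr)\,dt .
\]
Since $\phi''$ is $Mr_k^3$-Lipschitz, the first bound follows. Next,
\[
\nabla_y\tau(x,y)=\tfrac12\bigl(\nabla f(y)-\nabla f(x)-\nabla^2f(y)(y-x)\bigr)
\]
has dual norm at most $M\norm{y-x}^2/4$ for $x,y\in C$. Hence $\tau(x_k,\cdot)$ is $Mr^2/4$-Lipschitz on the convex set $C\cap B(x_k,r)$. Now use $\tau_{k-1}+\tau_k=\tau(x_k,x_{k+1})-\tau(x_k,x_{k-1})$.
\end{proof}

Define the \emph{energy} and, for $k\ge1$, the \emph{dissipation} by
\begin{equation}\label{eq:defs}
V_k:=f(x_k)-\tfrac12d_k,\qquad e_k:=\ip{g_k}{x_{k-1}-x_{k+1}}=d_k-\ip{g_k}{h_{k-1}} .
\end{equation}
For a given radius, $V_k$ depends on $x_k$ alone. If $C=\E$, it equals $f(x_k)-\frac{r_k}2\dnorm{g_k}$.

\begin{theorem}[the model error is paid once]\label{thm:energy}
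Let Assumption~\ref{as:basic} hold.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item For all radii and all $k\ge1$,
\begin{equation}\label{eq:identity}
V_k=V_{k-1}-\tfrac12e_k+\tau_{k-1}.
\end{equation}
If the radius is constant, then $e_k\ge0$. In that case $V_k$ is nonincreasing for every quadratic $f$.
\item If Assumption~\ref{as:hess} holds and the radii are nonincreasing, then
\begin{equation}\label{eq:once}
f(x_j)\le f(x_k)+\frac L2r_k^2+\frac M{12}\sum_{i=k}^{j-2}r_i^3\qquad(j>k).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(a)} By the definition of $\tau$,
\[
f(x_k)-f(x_{k-1})=\tfrac12\bigl(\ip{g_k}{h_{k-1}}-d_{k-1}\bigr)+\tau_{k-1}
\overset{\eqref{eq:defs}}=\tfrac12(d_k-d_{k-1}-e_k)+\tau_{k-1},
\]
which is \eqref{eq:identity}. For a constant radius, $x_{k-1}$ is feasible in the subproblem at $x_k$, so $e_k\ge0$.

\emph{(b)} Let $i\ge1$ and $\theta:=r_i/r_{i-1}\le1$. The point $x_i-\theta h_{i-1}$ is feasible at $x_i$, so $d_i\ge\theta\ip{g_i}{h_{i-1}}$. Therefore
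\[
-e_i\le(1-\theta)\ip{g_i}{h_{i-1}}\overset{\eqref{eq:onestep}}\le(1-\theta)Lr_{i-1}^2\le L(r_{i-1}^2-r_i^2).
\]
By \eqref{eq:identity}, $V_i+\frac L2r_i^2\le V_{i-1}+\frac L2r_{i-1}^2+\tau_{i-1}$. Sum this over $k<i<j$, and use $f(x_j)\le V_{j-1}+\frac L2r_{j-1}^2$ from \eqref{eq:onestep}, $V_k\le f(x_k)$, and Lemma~\ref{lem:trap}.
\end{proof}

As an illustration, take the counterexample to Fej\'er monotonicity in \cite{RQ}: the $\ell_\infty$ norm, $f(x)=\frac12x^\top\bigl(\begin{smallmatrix}1&-2\\-2&8\end{smallmatrix}\bigr)x$, and $r=\frac12$. The run is $(1,1)$, $(\frac32,\frac12)$, $(1,0)$, $(\frac12,\frac12)$, $(1,0),\dots$, and its energies are $\frac34,\frac14,-\frac14,-\frac14,-\frac14,\dots$.

We next relate the dissipation to the gap.

\begin{assumption}[convexity and attainment]\label{as:conv}
The function $f$ is convex and $\Xs:=\argmin_Cf$ is nonempty. We write $D_k:=\dist(x_k,\Xs)$.
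\end{assumption}

From now on the radius is a constant $r$. Since $x_k\in C$ is an interior point of $B(x_k,r)$, the normal cone of $C\cap B(x_k,r)$ is the sum of the two normal cones \cite[Theorem~23.8]{Roc}. As in \cite[Lemma~2.8]{RQ}, there are therefore $\lambda_k\ge0$ and $w_k\in\E^*$ such that
\begin{equation}\label{eq:kkt}
\ip{g_k+\lambda_kw_k}{u-x_{k+1}}\ge0\qquad(u\in C),
\end{equation}
where $\dnorm{w_k}=1$ and $\ip{w_k}{h_k}=\norm{h_k}=r$ whenever $\lambda_k>0$. For $k\ge1$ put
\[
\sigma_k:=\lambda_k\dnorm{w_k+w_{k-1}}\quad\text{if }\lambda_{k-1}\lambda_k>0,\qquad\sigma_k:=0\quad\text{otherwise}.
\]
This quantity is small when two consecutive normals to the ball are nearly opposite.

\begin{lemma}[two-step certificate]\label{lem:cert}
Under Assumptions~\ref{as:basic} and~\ref{as:conv}, for every $k\ge1$,
\begin{align}
\lambda_kr\le d_k&\le d_k+d_{k-1}\le Lr^2+e_k,\label{eq:lambda}\\
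\Delta_k+\tfrac12d_{k-1}&\le Lr^2+e_k+D_k\sigma_k.\label{eq:cert}
\end{align}
\end{lemma}
\begin{proof}
The choice $u=x_k$ in \eqref{eq:kkt} gives $\lambda_kr\le d_k$. The last inequality in \eqref{eq:lambda} follows from \eqref{eq:defs} and \eqref{eq:onestep}.

Let $z$ be a minimizer nearest to $x_k$. For $j\in\{k-1,k\}$, convexity gives
\begin{equation}\label{eq:both}
\Delta_j-d_j\le\ip{g_j}{x_{j+1}-z}\overset{\eqref{eq:kkt}}\le\lambda_j\ip{w_j}{z-x_{j+1}}\le\lambda_j\ip{w_j}{z-x_k}.
\end{equation}
The last step is an equality for $j=k-1$, and it uses $\lambda_k\ip{w_k}{h_k}\ge0$ for $j=k$.

If $\Delta_{k-1}\le d_{k-1}$, then $\Delta_k\le Lr^2/2$ by \eqref{eq:onestep}, and \eqref{eq:cert} follows from \eqref{eq:lambda}. If $\Delta_k\le d_k$, it again follows from \eqref{eq:lambda}. In the remaining case, \eqref{eq:both} shows that both multipliers are positive and that $\ip{w_{k-1}}{z-x_k}>0$. Hence
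\[
\Delta_k-d_k\le\lambda_k\ip{w_k+w_{k-1}}{z-x_k}\le D_k\sigma_k,
\]
and adding $d_k+d_{k-1}\le Lr^2+e_k$ completes the proof.
\end{proof}

\paragraph{Where smoothness of the norm enters.} The norm is \emph{smooth} if every unit vector $v$ has exactly one norming functional $J(v)$, that is, one functional with $\dnorm{J(v)}=\ip{J(v)}v=1$. The map $J$ is then odd and continuous. For unit vectors put
\[
\gamma(v,v'):=1-\ip{J(v)}{v'}\ge0 .
\]
If $\lambda_{k-1}\lambda_k>0$, then $v:=h_k/r$ and $v':=-h_{k-1}/r$ are unit vectors, and
\begin{equation}\label{eq:dict}
\sigma_k=\lambda_k\dnorm{J(v)-J(v')},\qquad x_{k+1}-x_{k-1}=r(v-v'),\qquad \lambda_kr\,\gamma(v,v')\le e_k .
\end{equation}
The inequality is \eqref{eq:kkt} with $u=x_{k-1}$.

\begin{corollary}[small dissipation gives a small gap]\label{cor:small}
Let Assumptions~\ref{as:basic} and~\ref{as:conv} hold in a smooth norm. For each $\eta\in(0,2]$ there is $\gamma_\eta>0$, depending only on $\eta$ and the norm, such that
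\begin{equation}\label{eq:eta}
\sigma_k\le\eta\lambda_k+\frac{2e_k}{r\gamma_\eta}\qquad(k\ge1).
\end{equation}
If $e_k\to0$, then $\sigma_k\to0$. If in addition $\sup_kD_k<\infty$, then $\limsup_k\Delta_k\le Lr^2$.
\end{corollary}
\begin{proof}
Let $\gamma_\eta$ be the minimum of $\gamma$ on the compact set of pairs with $\dnorm{J(v)-J(v')}\ge\eta$. It is positive, because $\gamma(v,v')=0$ means that $J(v)$ norms $v'$. If the pair in \eqref{eq:dict} lies outside this set, then $\sigma_k\le\eta\lambda_k$. Otherwise $\sigma_k\le2\lambda_k\le2e_k/(r\gamma_\eta)$. This proves \eqref{eq:eta}. If $e_k\to0$, then \eqref{eq:lambda} and \eqref{eq:eta} give $\limsup_k\sigma_k\le\eta Lr$ for every $\eta$. The last claim follows from \eqref{eq:cert}.
\end{proof}

In a smooth norm, therefore, no two-cycle of a convex objective has a gap above $Lr^2$. The higher floors that we construct in smooth norms come from cycles of length three and six.

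\section{Quadratic objectives}\label{sec:quad}

In this section $f$ is a quadratic with Hessian $A$. If $f$ is bounded below on all of $\E$, then $A$ is positive semidefinite, the minimum is attained, and for some $c_A>0$,
\begin{equation}\label{eq:cA}
f(x)-\min_{\E}f\le c_A\dnorm{\nabla f(x)}^2\qquad(x\in\E).
\end{equation}

\subsection{Period two}

A \emph{two-cycle} is a pair $(x,y)$, possibly with $x=y$, in which each point is an output at the other.

\begin{theorem}[period two]\label{thm:period}
Let Assumption~\ref{as:basic} hold, let $f$ be quadratic, and let $\fs>-\infty$. Then
\begin{equation}\label{eq:sum}
\sum_{k\ge1}e_k\le2\Delta_0+Lr^2,
\end{equation}
and every cluster point of $(x_{k-1},x_k)$ is a two-cycle. Suppose further that $C=\E$ and that no iterate is a minimizer.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item If the norm is strictly convex, then $x_{k+2}-x_k\to0$.
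\item If the unit ball is a polytope, each $h_k/r$ is a vertex, and ties are resolved by a fixed ordering of the antipodal pairs of vertices, then $x_{k+2}=x_k$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Cluster points.} By \eqref{eq:onestep}, $V_k\ge\fs-Lr^2/2$. Summing \eqref{eq:identity} gives \eqref{eq:sum}, so $e_k\to0$.

Let $(x_{k-1},x_k)\to(x,y)$ along a subsequence. Then $x,y\in C$ and $\norm{x-y}\le r$. A point $u\in C$ with $\norm{u-x}<r$ is eventually feasible at $x_{k-1}$, so $\ip{\nabla f(x)}{y-u}\le0$. A point $u\in C$ with $\norm{u-y}<r$ is eventually feasible at $x_k$, so
\[
\ip{g_k}{x_{k-1}-u}=e_k+\ip{g_k}{x_{k+1}-u}\le e_k,
\]
and in the limit $\ip{\nabla f(y)}{x-u}\le0$. By convexity of $C$, such points are dense in $C\cap B(x,r)$ and $C\cap B(y,r)$, respectively. Thus $(x,y)$ is a two-cycle.

\emph{(a)} We first show that $\inf_k\dnorm{g_k}>0$. By \eqref{eq:cA},
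\[
-\frac r2\dnorm{g_k}\le V_k-\fs\le c_A\dnorm{g_k}^2-\frac r2\dnorm{g_k}.
\]
If the nonzero gradients $g_k$ tended to zero along a subsequence, then $V_k-\fs$ would tend to zero through negative values along it. This is impossible for a nonincreasing sequence.

Now put $v_k:=h_k/r$ and note that $w_k=-g_k/\dnorm{g_k}$. Since $e_k=r\dnorm{g_k}(1+\ip{w_k}{v_{k-1}})\to0$,
\[
\norm{v_k-v_{k-1}}\ge\ip{w_k}{v_k-v_{k-1}}\to2 .
\]
A strictly convex norm in finite dimension is uniformly convex, so $v_k+v_{k-1}\to0$.

\emph{(b)} The vertices may generate a dense subgroup of $\E$, so boundedness of the gradients does not by itself force a repetition. We proceed in three steps.

\emph{Step 1: a recurrent pattern.} The steps $h_k$ belong to a finite alphabet. Birkhoff's theorem states that a continuous map of a nonempty compact metric space into itself has a recurrent point \cite[Chapter~1]{Fur}. Apply it to the shift on the set of limits of shifts of $(h_k)$. We obtain a sequence $(\bar h_j)_{j\ge0}$ each of whose prefixes occurs infinitely often both in $(\bar h_j)$ and in $(h_k)$.

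Let $U$ be the span of the vectors $s_j:=\bar h_{j-1}+\bar h_j$, $j\ge1$, and choose $N$ such that $s_1,\dots,s_N$ span $U$. The prefix $\bar h_0,\dots,\bar h_N$ occurs in $(\bar h_j)$ at two positions $m<m'$ of equal parity. Grouping consecutive terms in pairs shows that $\xi:=\sum_{j=m}^{m'-1}\bar h_j$ lies in $U$.

\emph{Step 2: the gradient repeats.} There are arbitrarily large $k$ with $h_{k+j}=\bar h_j$ for $0\le j\le m'+N$. For these $k$ we have $x_{k+m'+j}-x_{k+m+j}=\xi$ for $0\le j\le N$. Since $e_i=-\ip{g_i}{h_{i-1}+h_i}$,
\[
e_{k+m+j}-e_{k+m'+j}=\ip{A\xi}{s_j}\qquad(1\le j\le N).
\]
The left side tends to zero and the right side does not depend on $k$. Thus $A\xi$ annihilates $U$. In particular $\ip{A\xi}\xi=0$, so $A\xi=0$ and $g_{k+m'}=g_{k+m}$.

\emph{Step 3: the period is two.} Since $g_k\ne0$, at most one vertex of each antipodal pair is optimal. Hence $h_k$ and $g_{k+1}=g_k+Ah_k$ are functions of $g_k$. By Step~2, the sequences $(g_k)$, $(h_k)$, and $(e_k)$ are eventually periodic. By \eqref{eq:sum}, $e_k=0$ for large $k$, which means that $-h_{k-1}$ is an optimal step at $x_k$. From then on the position of the chosen pair in the ordering cannot increase, so it is eventually constant. The optimal steps $h_k$ and $-h_{k-1}$ then belong to the same pair, and they coincide.
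\end{proof}

Part~(b) covers the Gauss--Southwell rule that prefers the smallest index. If $A$ is positive definite, its conclusion holds for almost every $x_0$ with any selection of outputs. Indeed, up to the first tie, $x_k-x_0$ lies in a fixed countable set, so ties occur only for $x_0$ in a countable union of hyperplanes.

\subsection{The floor in a smooth norm}

\begin{theorem}[floor for convex quadratics]\label{thm:quad}
Let Assumptions~\ref{as:basic} and~\ref{as:conv} hold, with $f$ quadratic and the norm smooth. Suppose that $\dist(\cdot,\Xs)$ is bounded on $\{x\in C:f(x)\le f(x_0)+Lr^2/2\}$. Then
\begin{equation}\label{eq:quadfloor}
\limsup_{k\to\infty}\Delta_k\le Lr^2 .
\end{equation}
If $C=\E$ and no iterate is a minimizer, then moreover
\[
\hat x_k:=\frac{\dnorm{g_k}\,x_{k-1}+\dnorm{g_{k-1}}\,x_k}{\dnorm{g_k}+\dnorm{g_{k-1}}}\qquad\text{satisfies}\qquad f(\hat x_k)\to\fs .
\]
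\end{theorem}
\begin{proof}
By \eqref{eq:once} the run stays in the stated level set, and by \eqref{eq:sum} we have $e_k\to0$. Corollary~\ref{cor:small} gives \eqref{eq:quadfloor} and $\sigma_k\to0$. If $C=\E$, then $g_k=-\lambda_kw_k$. Since the gradient is affine,
\[
\dnorm{\nabla f(\hat x_k)}=\frac{\lambda_{k-1}\lambda_k}{\lambda_{k-1}+\lambda_k}\dnorm{w_{k-1}+w_k}\le\sigma_k,
\]
and \eqref{eq:cA} applies.
\end{proof}

The distance hypothesis is automatic if $C=\E$ or if $\Xs$ is bounded. The second claim says that, without constraints, any fixed radius solves a convex quadratic in the limit, once the last two iterates are averaged with observable weights.

\section{Convex objectives with a Lipschitz Hessian}\label{sec:hess}

Throughout this section, Assumptions~\ref{as:basic}, \ref{as:hess}, and~\ref{as:conv} hold and the norm is smooth. The energy can now increase. We show that it does so only when it is already small.

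\subsection{A symmetrized energy}

To exploit the cancellation \eqref{eq:cancel}, define $\Phi_k:=V_k-\fs+\frac12\tau_k$. Then
\begin{equation}\label{eq:Phi}
\Phi_k\overset{\eqref{eq:identity}}=\Phi_{k-1}-\tfrac12e_k+\tfrac12(\tau_{k-1}+\tau_k).
\end{equation}
The two linearization errors
\[
b:=f(x_{k+1})-f(x_k)-\ip{g_k}{h_k},\qquad b':=f(x_k)-f(x_{k+1})+\ip{g_{k+1}}{h_k}
\]
lie in $[0,Lr^2/2]$. They satisfy $\tau_k=(b-b')/2$ and $\Phi_k=\Delta_{k+1}+d_k/2-(3b+b')/4$. Consequently,
\begin{equation}\label{eq:sandwich}
|\tau_k|\le\tfrac14Lr^2,\qquad \Phi_0\le\Delta_0+\tfrac18Lr^2,\qquad \Delta_{k+1}-\tfrac12Lr^2\le\Phi_k\le\Delta_{k+1}+\tfrac12d_k .
\end{equation}
In particular, the certificate \eqref{eq:cert} gives
\begin{equation}\label{eq:Phicert}
\Phi_{k-1}\le Lr^2+e_k+D_k\sigma_k .
\end{equation}

Call an index $k\ge1$ \emph{regular} if $\tau_{k-1}+\tau_k\le e_k/2$, and \emph{exceptional} otherwise. By \eqref{eq:Phi}, \eqref{eq:sandwich}, and Lemma~\ref{lem:trap},
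\begin{align}
\Phi_k&\le\Phi_{k-1}-\tfrac14e_k&&(k\text{ regular}),\label{eq:regular}\\
e_k&<\min\Bigl\{Lr^2,\ \tfrac13Mr^3,\ \tfrac12Mr^2\norm{x_{k+1}-x_{k-1}}\Bigr\}&&(k\text{ exceptional}).\label{eq:exc}
\end{align}

\begin{lemma}[exceptional indices have low energy]\label{lem:exc}
Suppose that $\bar\sigma\ge0$ bounds $\sigma_k$ at every exceptional index, and that
\begin{equation}\label{eq:level}
\dist(x,\Xs)\le D\quad\text{for all }x\in C\text{ with }f(x)-\fs\le\max\{\Delta_0,D\bar\sigma\}+\tfrac52Lr^2 .
\end{equation}
Put $F:=2Lr^2+D\bar\sigma$. Then $D_k\le D$ for all $k$, and $\Phi_k\le F$ at every exceptional index. If $\Phi_j\le F$ for some $j$, then
\begin{equation}\label{eq:trapped}
\Delta_K\le\tfrac52Lr^2+D\bar\sigma\qquad(K>j).
\end{equation}
\end{lemma}
\begin{proof}
We show by induction that $\Phi_k\le\max\{\Phi_0,F\}$. If this holds at $k-1$, then \eqref{eq:sandwich} places $x_k$ in the level set of \eqref{eq:level}, so $D_k\le D$. For regular $k$, the induction continues by \eqref{eq:regular}. For exceptional $k$,
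\[
\Phi_k\overset{\eqref{eq:Phi},\eqref{eq:sandwich}}\le\Phi_{k-1}-\tfrac12e_k+\tfrac14Lr^2
\overset{\eqref{eq:Phicert}}\le\tfrac54Lr^2+\tfrac12e_k+D\bar\sigma\overset{\eqref{eq:exc}}\le F .
\]
This closes the induction and shows that $\Phi_k\le\max\{\Phi_{k-1},F\}$ for all $k\ge1$. Thus the inequality $\Phi_j\le F$ persists, and \eqref{eq:sandwich} gives \eqref{eq:trapped}.
\end{proof}

\begin{theorem}[every smooth norm improves the floor]\label{thm:smooth}
If the norm is smooth and $M<\infty$, then $\Fl(r)=o(r)$ as $r\downarrow0$.
\end{theorem}
\begin{proof}
Fix $\eta\in(0,2]$. At an exceptional index, \eqref{eq:lambda} and \eqref{eq:exc} give $\lambda_k\le2Lr$, so \eqref{eq:eta} permits
\[
\bar\sigma:=2\eta Lr+Mr^2/\gamma_\eta .
\]
Condition \eqref{eq:level} holds because $C$ has diameter at most $D$. If some index is exceptional, then \eqref{eq:trapped} holds from there on. If none is, then \eqref{eq:regular} and $\Phi_k\ge-Lr^2/2$ give $e_k\to0$, and Corollary~\ref{cor:small} gives $\limsup_k\Delta_k\le Lr^2$. Hence $\limsup_{r\downarrow0}\Fl(r)/r\le2\eta LD$, and $\eta$ is arbitrary.
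\end{proof}

\subsection{Last-iterate rates}

Rates require a quantitative form of smoothness.

\begin{assumption}[smoothness of power type]\label{as:power}
The norm is smooth, and for some $q\ge2$ and $S>0$,
\begin{equation}\label{eq:power}
\dnorm{J(v)-J(v')}^q\le S\,\gamma(v,v')\qquad(\norm v=\norm{v'}=1).
\end{equation}
The norm is \emph{round} if this holds with $q=2$ and, in addition, $\norm{v-v'}^2\le S\,\gamma(v,v')$.
\end{assumption}

Evaluation at $v'$ gives $\dnorm{J(v)+J(v')}\ge2-\gamma(v,v')$. So \eqref{eq:power} holds whenever the modulus of convexity of the dual norm is at least $\varepsilon^q/(2S)$. The case $q=2$ thus covers the $2$-uniformly smooth norms. By the Clarkson and Ball--Carlen--Lieb inequalities \cite{BCL}, the $\ell_p$ and Schatten-$p$ norms satisfy \eqref{eq:power} in every dimension, with
\[
q=2,\quad S=4(p-1)\quad(2\le p<\infty),\qquad\quad q=\frac p{p-1},\quad S=q2^{q-1}\quad(1<p\le2).
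\]
On the unit sphere, $\gamma$ is the Bregman divergence of $\frac12\norm\cdot^2$. A norm is therefore round if its square is strongly convex and has a Lipschitz gradient. An example is $(\norm x_2^2+\norm x_4^2)^{1/2}$.

\begin{theorem}[last iterate with a constant radius]\label{thm:rate}
Let Assumptions~\ref{as:basic}, \ref{as:hess}, \ref{as:conv}, and~\ref{as:power} hold. Set
\begin{equation}\label{eq:sigmabar}
\bar\sigma:=2Lr\Bigl(\frac{SMr}L\Bigr)^{1/q},\qquad\text{or, if the norm is round,}\qquad\bar\sigma:=\tfrac12SMr^2,
\end{equation}
and let $D$ satisfy \eqref{eq:level}. Put
\[
\Lambda:=1+\frac{2S^{1/q}D}r,\qquad k_0:=\Bigl\lceil4\Lambda\ln\max\Bigl\{1,\frac{\Delta_0}{\Lambda Lr^2}\Bigr\}\Bigr\rceil .
\]
Then, for every $K>k_0$,
\begin{equation}\label{eq:rate}
\Delta_K\le\frac52Lr^2+\max\Bigl\{D\bar\sigma,\ \Lambda Lr^2\Bigl(\frac{4\Lambda}{K-k_0}\Bigr)^{1/(q-1)}\Bigr\}.
\end{equation}
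\end{theorem}
\begin{proof}
\emph{Step 1: the dissipation controls $\sigma_k$.} Put $\varepsilon_k:=e_k/(Lr^2)$. By \eqref{eq:dict}, \eqref{eq:power}, and \eqref{eq:lambda},
\[
\sigma_k^q\le S\lambda_k^{q-1}\frac{e_k}r\le S(Lr)^q(1+\varepsilon_k)^{q-1}\varepsilon_k .
\]
Considering $\varepsilon_k\le1$ and $\varepsilon_k>1$ separately, we obtain
\begin{equation}\label{eq:sigmae}
\sigma_k\le2S^{1/q}Lr\max\{\varepsilon_k,\varepsilon_k^{1/q}\}.
\end{equation}

\emph{Step 2: exceptional indices.} At such an index, \eqref{eq:exc} gives $\varepsilon_k<\min\{1,Mr/L\}$, so \eqref{eq:sigmae} bounds $\sigma_k$ by the first value in \eqref{eq:sigmabar}. If the norm is round and $\sigma_k>0$, then in the notation of \eqref{eq:dict},
\[
\sigma_k\norm{x_{k+1}-x_{k-1}}=\lambda_kr\dnorm{J(v)-J(v')}\norm{v-v'}\le Se_k\overset{\eqref{eq:exc}}<\tfrac12SMr^2\norm{x_{k+1}-x_{k-1}} .
\]
This bounds $\sigma_k$ by the second value. Lemma~\ref{lem:exc} therefore applies with either choice.

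\emph{Step 3: a scalar recurrence.} If $\Phi_j\le F$ for some $j<K$, then \eqref{eq:trapped} proves the claim. Otherwise the indices $1,\dots,K-1$ are regular, and
\[
t_k:=\frac{\Phi_k-Lr^2}{\Lambda Lr^2}>0\qquad(0\le k<K).
\]
By \eqref{eq:Phicert}, \eqref{eq:sigmae}, and $D_k\le D$, we have $t_{k-1}\le\max\{\varepsilon_k,\varepsilon_k^{1/q}\}$. Hence
\[
t_k\overset{\eqref{eq:regular}}\le t_{k-1}-\frac{\varepsilon_k}{4\Lambda}\le t_{k-1}-\frac{\min\{t_{k-1},t_{k-1}^q\}}{4\Lambda}\qquad(1\le k<K).
\]

\emph{Step 4: solving the recurrence.} While $t_k$ exceeds $1$, it contracts by the factor $1-1/(4\Lambda)$. Since $t_0\le\Delta_0/(\Lambda Lr^2)$, it follows that $t_{k_0}\le1$. For $k_0<k<K$, convexity of $t\mapsto t^{1-q}$ gives
\[
t_k^{1-q}\ge t_{k-1}^{1-q}+(q-1)t_{k-1}^{-q}(t_{k-1}-t_k)\ge t_{k-1}^{1-q}+\frac1{4\Lambda}.
\]
Thus $t_{K-1}^{1-q}\ge1+(K-1-k_0)/(4\Lambda)\ge(K-k_0)/(4\Lambda)$. Finally, \eqref{eq:sandwich} gives $\Delta_K\le\frac32Lr^2+\Lambda Lr^2t_{K-1}$.
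\end{proof}

For $q=2$, the bound with the first choice of $\bar\sigma$ reads
\begin{equation}\label{eq:ratetwo}
\Delta_K\le\frac52Lr^2+\max\Bigl\{2\sqrt{SLM}\,Dr^{3/2},\ \frac{4L(r+2\sqrt SD)^2}{K-k_0}\Bigr\}.
\end{equation}
After the initial phase, the run therefore obeys a bound of the same form as gradient descent with step $1/L$ until it reaches the floor, although the radius does not use $L$.

\begin{corollary}[a fixed horizon and no problem constants]\label{cor:horizon}
Let Assumptions~\ref{as:basic}, \ref{as:hess}, \ref{as:conv}, and~\ref{as:power} hold with $q=2$. Suppose that $\Delta_0>0$ and that $\dist(\cdot,\Xs)$ is bounded on $\{x\in C:f(x)\le f(x_0)\}$. Fix $a>0$ and make $K$ updates with $r=aK^{-\beta}$. Then $\Delta_K=O(1/K)$ for every $\beta\in[2/3,1)$. If $f$ is quadratic or the norm is round, the same holds for every $\beta\in[1/2,1)$.
\end{corollary}
\begin{proof}
Let $D/2$ bound the distance on the initial level set. We enlarge that set as in \cite[proof of Theorem~3.9]{RQ}. If $x\in C$ and $f(x)-\fs\le2\Delta_0$, then the midpoint of $x$ and a nearest minimizer lies in the initial level set, at distance $\frac12\dist(x,\Xs)$ from $\Xs$. So $\dist(x,\Xs)\le D$, and \eqref{eq:level} holds for all large $K$. Moreover, $k_0=O(K^\beta\log K)=o(K)$. In each of the stated cases, $r^2$ and $\bar\sigma$ are $O(1/K)$, and \eqref{eq:rate} applies.
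\end{proof}

For $\beta=2/3$ this is the schedule of \cite[Corollary~3.4]{RQ}. The bounds there give $O(K^{-1/3})$ for it, with or without a distance bound, and Propositions~\ref{prop:corner} and~\ref{prop:three} below show that the improvement needs assumptions on both the norm and the Hessian.

The assumption on the norm can be met by a mild change of the ball. For $n\ge8$, replace $\ell_\infty^n$ by $\ell_p^n$, or the spectral norm of $n\times n$ matrices by the Schatten-$p$ norm, with $p=\ln n$. This does not increase $L$ or $M$, it increases $D$ by a factor of at most $\mathrm e$, and it gives $S\le4\ln n$ in \eqref{eq:ratetwo}.

\section{The floors are attained}\label{sec:lower}

We often construct an example with radius $1$ and then rescale it. Replacing $f$ by $\kappa r^2f(\cdot/r)$ and $C$ by $rC$ turns a run $(x_k)$ with radius $1$ into a run $(rx_k)$ with radius $r$. It multiplies second derivatives by $\kappa$ and third derivatives by $\kappa/r$. In the statements below, $c>0$ depends only on the norm.

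\subsection{Cycles of length two}

\begin{proposition}[a corner gives a floor of order $r$]\label{prop:corner}
Suppose that the norm is not smooth and that $r\le D$. There are a set $C$ of diameter $D$, a convex quadratic satisfying \eqref{eq:upper}, and a starting point from which every run has $\Delta_k\ge cLrD$ for all $k$.
\end{proposition}
\begin{proof}
Some unit vector $v$ has two distinct norming functionals. Write them as $w\pm2\ell$, so that $\ip wv=\dnorm w=1$, $\ip\ell v=0$, and $\ell\ne0$. The functionals $w\pm\ell$ are proper convex combinations of $w\pm2\ell$. Hence any $v'\in B(0,1)$ at which one of $w\pm\ell$ equals $1$ satisfies $\ip w{v'}=1$ and $\ip\ell{v'}=0$. Take
\[
f(x):=\frac L2\ip wx^2+\frac{Lr}2\ip\ell x,\qquad C:=B(0,D/2),\qquad x_0:=\frac r2v .
\]
We claim that $\ip w{x_k}=(-1)^kr/2$ and $\ip\ell{x_k}=0$ for all $k$. If this holds up to $k$, then
\[
g_k=(-1)^k\,\frac{Lr}2\bigl(w+(-1)^k\ell\bigr).
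\]
The largest model decrease over the whole ball is $Lr^2/2$. It is attained at a feasible point, namely $-x_0$ if $k=0$ and $x_{k-1}$ otherwise. So every output attains it, and the observation above applies to $v'=(-1)^{k+1}h_k/r$. This proves the claim, and $f(x_k)=Lr^2/8$ for all $k$.

Since $w$ and $\ell$ are linearly independent, there is a unit vector $u$ with $\ip wu=0$ and $\ip\ell u<0$. Then $\fs\le f(Du/2)=-|\ip\ell u|\,LrD/4$.
\end{proof}

\begin{proposition}[the constant in \eqref{eq:quadfloor} is sharp]\label{prop:const}
In every norm and for every $M\ge0$, we have $\Fl(r)\ge Lr^2/8$ for $r\le D$, and $\liminf_{r\downarrow0}\Fl(r)/(Lr^2)\ge1$.
\end{proposition}
\begin{proof}
Let $v$ be a unit vector with a norming functional $w$. For $f(x)=\frac L2\ip wx^2$ on the segment $[-rv/2,rv/2]$, the endpoints form a two-cycle with gap $Lr^2/8$.

For the second claim, choose $u\ne0$ with $\ip wu=0$, and $\ell$ with $\ip\ell v=0$ and $\ip\ell u=1$. For $0<\theta<\frac12$ put
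\[
w_\theta:=w-\theta\ell,\qquad f(x):=\tfrac12\ip{w_\theta}x^2-\theta\ip wx,\qquad z:=v+\frac{1-2\theta}{\theta^2}(u+\theta v).
\]
Take $C:=\conv\{0,v,z\}$ and radius $1$. Since $\nabla f(0)=-\theta w$, the point $v$ is an output at $0$. We have $\ip{w_\theta}v=\ip{w_\theta}z=1$, so $\nabla f(v)=w_\theta-\theta w$ takes the values $0$, $1-\theta$, and $\theta$ at $0$, $v$, and $z$. Thus $0$ is the output at $v$. Also $f(v)-f(z)=1-2\theta$. Rescaling with $\kappa=L/\dnorm{w_\theta}^2$ gives
\[
\Fl(r)\ge\frac{1-2\theta}{\dnorm{w_\theta}^2}\,Lr^2
\]
as soon as $rC$ has diameter at most $D$. Let $r\downarrow0$ and then $\theta\downarrow0$.
\end{proof}

\subsection{Cycles of length three}

We next use an equilateral triangle whose three norming functionals are all positive in a common direction. Indices are taken modulo $3$.

\begin{lemma}[a convex function for a triangle]\label{lem:triangle}
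Let the norm be strictly convex. Suppose that unit vectors $v_0,v_1,v_2,u$ and functionals $a_0,a_1,a_2$ satisfy
\begin{equation}\label{eq:triangle}
v_0+v_1+v_2=0,\qquad\ip{a_i}{v_i}=\dnorm{a_i},\qquad\ip{a_i}u=1 .
\end{equation}
Put $y_0:=0$ and $y_{i+1}:=y_i+v_i$. There is a convex $C^\infty$ function $\varphi$ on $\E$, with bounded second and third derivatives, such that
\[
\varphi(y_i)=0,\qquad\nabla\varphi(y_i)=-a_i,\qquad\varphi(y+tu)=\varphi(y)-t\quad(y\in\E,\ t\in\R).
\]
\end{lemma}
\begin{proof}
Let $\varphi_0(y):=\max_j\ip{a_j}{y_j-y}$. The $j$th term equals $0$ at $y_j$, equals $-\dnorm{a_j}$ at $y_{j+1}$, and equals $\ip{a_j}{-v_{j+1}}-\dnorm{a_j}$ at $y_{j+2}$. The last number is negative by strict convexity, because $-v_{j+1}\ne v_j$. Hence $\varphi_0$ coincides with its $i$th term near $y_i$. Let $\varphi$ be the convolution of $\varphi_0$ with an even $C^\infty$ probability density of sufficiently small support. This preserves convexity and the three identities. The derivatives are bounded because $\varphi_0$ is Lipschitz.
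\end{proof}

Such triangles come from a theorem of Ben\'itez, Fern\'andez, and Soriano~\cite{BFS}: \emph{a real normed space of dimension at least three is an inner product space if and only if, for every three points, the sum of the distances to them has a minimizer in their convex hull.}

\begin{proposition}[the term $MDr^2$ is necessary]\label{prop:three}
Let $\dim\E\ge3$, and let the norm be strictly convex and not induced by an inner product. Then, for $M\in(0,\infty]$ and $r\le D/2$,
\[
\Fl(r)\ge c\min\{L,Mr\}\,rD .
\]
The bound holds at every iterate of a run of period three with unique outputs.
\end{proposition}
\begin{proof}
Apply the quoted theorem to $\E^*$. After a translation, there are $a_0,a_1,a_2\in\E^*$ such that $0$ minimizes $m\mapsto\sum_i\dnorm{a_i-m}$ and $0\notin\conv\{a_0,a_1,a_2\}$. Optimality gives $v_i\in\partial\dnorm\cdot(a_i)$ with $\sum_iv_i=0$. Since $a_i\ne0$, these are unit vectors with $\ip{a_i}{v_i}=\dnorm{a_i}$. Separation gives a unit vector $u$ with $\ip{a_i}u>0$ for all $i$. Multiplying each $a_i$ by a positive number, we obtain \eqref{eq:triangle}.

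For the function $\varphi$ of Lemma~\ref{lem:triangle} and radius $1$, the unique unconstrained output at $y_i$ is $y_{i+1}$. Let $c_0$ bound the second and third derivatives of $\varphi$, and take
\[
f:=\kappa r^2\varphi(\cdot/r),\qquad\kappa:=\min\{L,Mr\}/c_0,\qquad C:=B(0,D/2).
\]
The points $ry_i$ lie in $C$, so they form a run of the constrained method. On this run $f=0$, whereas $f(Du/2)=-\kappa rD/2$.
\end{proof}

\begin{remark}[the cubic errors do accumulate]\label{rem:climb}
Suppose in addition that the norm is smooth. By strict convexity, $a_0$ and $a_1$ are not parallel, so the sum of three unit vectors is a submersion at $(v_0,v_1,v_2)$. We may therefore perturb the $v_i$ so that they sum to $-\varepsilon u$ for a small $\varepsilon>0$, and redefine $a_i:=J(v_i)/\ip{J(v_i)}u$. The strict inequalities in Lemma~\ref{lem:triangle} persist for the new points $y_0,y_1,y_2$. Since $\nabla\varphi$ is invariant along $u$, the unconstrained run now satisfies $x_{k+3}=x_k-\varepsilon ru$, and
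\[
f(x_{3j})-f(x_0)=\frac\varepsilon{c_0}\,j\min\{Lr^2,Mr^3\}.
\]
Thus the sum in \eqref{eq:once} has the right order when $Mr\le L$, and without a Hessian bound the errors of order $Lr^2$ can add up.
\end{remark}

\subsection{Cycles of length six}

The order $r^{3/2}$ appears when a small triangle is superposed on a two-cycle and the unit sphere has flat directions.

\begin{proposition}[the term $\sqrt{LM}\,Dr^{3/2}$ is necessary]\label{prop:six}
There is a norm on $\R^6$ satisfying Assumption~\ref{as:power} with $q=2$ for which
\[
\Fl(r)\ge c\sqrt{LM}\,Dr^{3/2}\qquad\bigl(0<M<\infty,\ \ r\le\min\{D/6,L/M\}\bigr).
\]
The bound holds at every iterate of a periodic run.
\end{proposition}
\begin{proof}
\emph{Step 1: a triangle in $\ell_4^3$.} Let $v_0,v_1,v_2$ be the cyclic shifts of $18^{-1/4}(2,-1,-1)$. They are unit vectors of $\ell_4^3$, they sum to zero, and they lie in the plane $H$ of vectors with coordinate sum zero. Their norming functionals $\bar w_i$ are the corresponding shifts of $18^{-3/4}(8,-1,-1)$. For the unit vector $u:=3^{-1/4}(1,1,1)$, the number $\omega:=\ip{\bar w_i}u$ is positive and independent of $i$. Let $y_i\in H$ and $\varphi$ be given by Lemma~\ref{lem:triangle} with $a_i=\bar w_i/\omega$. Decompose $y\in\R^3$ as $y=\pi y+\ell(y)u$ with $\pi y\in H$, so that $\varphi(y)=\varphi(\pi y)-\ell(y)$.

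\emph{Step 2: the norm.} On the six-dimensional space $\E:=\R\times\R^3\times H$, take the norm with unit ball $\{\Gamma\le1\}$, where
\[
\Gamma(s,y,z):=s^2+\norm y_4^2+\max\{\norm z_2-2,0\}^2 .
\]
This function is convex, even, and coercive, and its gradient is Lipschitz. On the unit sphere, $\dnorm{\nabla\Gamma(v)}=\ip{\nabla\Gamma(v)}v$ lies in a fixed interval $[1,c_1]$. So the norm is smooth, with $J(v)=\nabla\Gamma(v)/\dnorm{\nabla\Gamma(v)}$. For unit vectors $v,v'$ we have $\Gamma(v)=\Gamma(v')$, and the standard inequality for convex functions with a Lipschitz gradient gives, for some $c_2>0$,
\[
c_1\gamma(v,v')\ge\ip{\nabla\Gamma(v)}{v-v'}\ge c_2\dnorm{\nabla\Gamma(v)-\nabla\Gamma(v')}^2\ge\frac{c_2}4\dnorm{J(v)-J(v')}^2 .
\]
This is \eqref{eq:power} with $q=2$.

\emph{Step 3: a run with radius $1$.} For $\delta\in(0,1]$ put $\rho:=\sqrt{1-\delta^2}$ and
\[
f(s,y,z):=s^2+\omega\delta^2\varphi(z)-\omega\delta\,\ell(y),\qquad W:=\{(s,y,z)\in\E:\pi y=\delta z\}.
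\]
The function $f$ is convex. Its second derivative is bounded by a constant $c_0$ independent of $\delta$, and its third by $c_0\delta^2$. The points
\[
x_k:=\bigl((-1)^{k+1}\rho/2,\ \delta y_k,\ y_k\bigr)
\]
lie in the subspace $W$ and satisfy $x_{k+6}=x_k$. Their differences are $h_k=((-1)^k\rho,\delta v_k,v_k)$. Since $\norm{v_k}_2<2$,
\[
\Gamma(h_k)=1,\qquad\nabla\Gamma(h_k)=2\bigl((-1)^k\rho,\ \delta\bar w_k,\ 0\bigr).
\]
On $W$ we have $f=s^2+\omega\delta^2\varphi(y/\delta)$. Hence $\nabla f(x_k)$ agrees on $W$ with
\[
\bigl((-1)^{k+1}\rho,\ -\delta\bar w_k,\ 0\bigr)=-\tfrac12\nabla\Gamma(h_k).
\]
It follows that $h_k$ minimizes the linear model over $W\cap B(0,1)$. So $(x_k)$ is a run on every closed convex subset of $W$ that contains it, and $f(x_k)=\rho^2/4$ for all $k$.

\emph{Step 4: rescaling.} Take $\delta:=\sqrt{Mr/L}$ and $\kappa:=L/c_0$. The rescaled function has constants $L$ and $L\delta^2/r=M$. The rescaled run stays within distance $3r$ of $rx_0$, so it lies in $C:=W\cap B(rx_0,D/2)$. Along the unit vector $(0,u,0)\in W$, the rescaled function decreases with slope $\kappa r\omega\delta$. Therefore
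\[
\Delta_k\ge\kappa r\omega\delta\,\frac D2=\frac{\omega}{2c_0}\sqrt{LM}\,Dr^{3/2}\qquad(k\ge0).\qedhere
\]
\end{proof}

\subsection{How the floor depends on the norm}

\begin{theorem}[classification of floors]\label{thm:class}
Fix $L,D>0$ and $0\le M<\infty$. The constants in $\Theta(\cdot)$ below depend only on the norm.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item $\Fl(r)=o(r)$ as $r\downarrow0$ if and only if the norm is smooth. Otherwise $\Fl(r)=\Theta(LrD)$ for $r\le D$.
\item If the norm is smooth and $M=0$, then $\Fl(r)\le Lr^2$ for all $r$, and $\Fl(r)/(Lr^2)\to1$ as $r\downarrow0$.
\item Under Assumption~\ref{as:power} with $q=2$, we have $\Fl(r)\le\frac52Lr^2+2\sqrt{SLM}\,Dr^{3/2}$. For the norm of Proposition~\ref{prop:six} and small $r$, this is tight up to a constant factor.
\item If $\dim\E\ge3$ and the norm is round and not induced by an inner product, then
\[
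\Fl(r)=\Theta\bigl(Lr^2+\min\{L,Mr\}\,rD\bigr)\qquad(r\le D/2).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(a) combines Theorem~\ref{thm:smooth}, Proposition~\ref{prop:corner}, and \eqref{eq:known}. Part~(b) combines Theorem~\ref{thm:quad} and Proposition~\ref{prop:const}. The upper bounds in (c) and (d) follow by letting $K\to\infty$ in Theorem~\ref{thm:rate}, together with \eqref{eq:known}. The lower bounds are Propositions~\ref{prop:const}, \ref{prop:three}, and~\ref{prop:six}; Proposition~\ref{prop:three} applies because a round norm is strictly convex.
\end{proof}

\section{Conclusions}\label{sec:concl}

With a constant radius, BroxGD has a Lyapunov function on every quadratic, in every norm and on every closed convex set. It is built from the model decrease that the oracle already computes. Beyond quadratics, its increase is controlled by the error of the trapezoid rule. This accounts for the two ways in which we found the floor of order $LrD$ to occur: a corner of the ball can hold a two-cycle far from the solutions, and a Hessian that varies on the scale of the radius can sustain a longer cycle. When the norm is smooth and the Hessian is Lipschitz, the floor is of smaller order.

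We leave two questions unresolved. For the $\ell_p$ norm with $2<p<\infty$, in dimension at least three and with $0<M<\infty$, our bounds place the floor between the orders $r^2$ and $r^{3/2}$ without determining it. And Theorem~\ref{thm:period}(a) gives $x_{k+2}-x_k\to0$, but does not show that the even and odd subsequences converge.

\end{document}
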